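\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage[compress]{cite}

\newtheorem{Definition}{\bf Definition}
\newtheorem{Lemma}{\bf Lemma}
\newtheorem{Theorem}{\bf Theorem}
\newtheorem{Remark}{\bf Remark}
\newtheorem{Proposition}{\bf Proposition}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\blacksquare$\par}

\newcommand{\R}{\mathbb{R}}
\newcommand{\n}{\mathscr{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}

\title{\LARGE \bf
A Short Proof of the Defense-Winning Theorem in Convex Reach-Avoid Games by Waypoint Averaging
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the defense-winning theorem of Liu, Ouyang, Yang, Chen, Lu and Zhang. The agents have single-integrator dynamics in a compact convex domain, the target set is closed and convex, and each defender has a positive capture radius and is at least as fast as the attacker. The theorem states that if the attacker's safe-reachable set initially misses the target set, then the defenders win by always heading for a point of the former that is nearest to the latter. Our proof tracks an exponentially weighted average of these waypoints. One elementary inequality keeps the average in the safe-reachable set, and convexity then prevents it from approaching the target set. No Lagrange multipliers, separating hyperplanes or sensitivity analysis are used, and the waypoint only needs to be measurable in time. The argument includes states where the attacker touches a capture region, at which multipliers may not exist. We also deduce the payoff bound for several attackers under a monotone reallocation rule.
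\end{abstract}

\begin{IEEEkeywords}
Reach-avoid games, multirobot systems, safe-reachable set, state feedback, set invariance.
\end{IEEEkeywords}

\section{Introduction}

A team of robots guarding a region usually has to act on positions alone, since it does not know how an intruder will move. A natural rule for this task goes back to Isaacs \cite{isaacs}. The defenders compute the set of points that the attacker can reach safely, select a point of this set nearest to the target, and run toward it. They update this \textit{waypoint} continuously as the game evolves.

This paper concerns the main guarantee for that rule, stated by Liu et al.\ \cite[Theorem 1]{liu}. Suppose that the domain and the target set are compact and convex, the capture radii are positive, and no defender is slower than the attacker. Then the rule wins from every state at which the safe-reachable set misses the target set. The guarantee in \cite{liu} for multiple attackers rests on this result. Its difficulty is that the quantity to be controlled, the distance between the two sets, is the value of an optimization problem with moving constraints.

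Our approach avoids differentiating this value or its minimizer. Given a trajectory of the game with waypoints $\xi(t)$, we solve the linear equation $\dot z=K(z-\xi)$ backward in time, starting from a point that is safe-reachable at the final time. For a large constant $K$, the point $z(t)$ is safe-reachable at every earlier time. Hence $\xi(t)$ is always at least as close to the target set as $z(t)$ is. In forward time $z$ moves directly away from $\xi$, so by convexity it cannot get closer to the target set. The theorem follows.

\subsection{Related Work}

In this subsection, we review the existing arguments and identify the ideas that our proof shares with them.

One approach differentiates the optimal value. The proof in \cite{liu} uses convexity of the safe-reachable set to argue that the waypoint is unique, and then differentiates the waypoint and the Karush--Kuhn--Tucker (KKT) complementarity conditions to compute the gradient of the value at almost every state. The strategy was analyzed earlier for faster defenders and a half-space target by Yan et al.\ \cite{yan2022}, whose potential function is, up to a constant, the margin used below. Other works verify the Hamilton--Jacobi--Isaacs equation \cite{fu,huang}. In particular, Huang et al.\ \cite{huang} treat faster defenders and nonconvex targets through generalized gradients and viscosity solutions.

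A second approach changes the strategy, so that the attacker is confined to its initial safe-reachable set or a neighborhood of it. Dorothy et al.\ \cite{dorothy} do this by state feedback for faster defenders and point capture. For positive capture radii, the strategies in \cite{huang} and \cite{zhao} use the attacker's current velocity. They rely on a comparison of angles, which Zhao and Ji \cite{zhao} derive from the law of cosines. Our Lemma~\ref{lem:heading} is an estimate in the same spirit.

The closest work is that of Ivanov and Koshkin \cite{ivanov}. They prove that a sampled version of the waypoint rule wins when each defender travels less than its capture radius per step. For bounded targets, they enclose each one-defender safe-reachable set in an Apollonius region, trap its successor behind a tangent hyperplane, and combine the defenders through a separation argument. The auxiliary point $w$ in our Lemma~\ref{lem:heading} is the focus of such an enclosing region, as in \cite[Lemma 3.4]{ivanov}. Transferring their one-step estimate to every trajectory of the continuous feedback would take a further limiting argument. Their proof also uses smooth boundaries and a nonempty interior, which are lost when the attacker is exactly at capture distance. Such states are terminal in \cite{ivanov} but not in \cite{liu}. On the other hand, their theorem covers sampled play and unbounded domains, which we do not treat.

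Finally, comparing a trajectory with an auxiliary motion is a classical device in differential games \cite{krasovskii}, and so is proving invariance from the sign of a derivative near the boundary \cite{blanchini}. To our knowledge, the backward average of the waypoints has not been used for this problem.

\subsection{Contributions}

Under the assumptions stated above, our contributions are twofold:
\begin{enumerate}
    \item We prove \cite[Theorem 1]{liu}, in any dimension, from one algebraic inequality and one linear differential equation. The defenders are treated one at a time. We use neither the convexity of the safe-reachable set, nor the uniqueness of the waypoint, nor any regularity of the optimal value.
    \item The same argument covers, with no separate case, the states where the attacker is exactly at capture distance. An example shows that uniqueness of the waypoint, existence of multipliers and continuity of the value can all fail there.
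\end{enumerate}

\subsection{Organization and Notation}

Section~\ref{sec:2} describes the game. Section~\ref{sec:3} proves the defense-winning theorem, and Section~\ref{sec:4} draws the consequence for multiple attackers. Section~\ref{sec:5} presents the example.

We write $\|\cdot\|$ for the Euclidean norm on $\R^n$, and set $\n(v)=v/\|v\|$ for $v\neq0$. Unit vectors $\eta$ and $\nu$ satisfy $1-\eta^T\nu=\frac12\|\eta-\nu\|^2$. We use the standard facts that a Lipschitz function of time is the integral of its almost everywhere (a.e.) derivative, and that the distance to a nonempty convex set is convex and $1$-Lipschitz.

\section{Problem Formulation}\label{sec:2}

Consider a compact convex \textit{domain} $\D\subset\R^n$ of diameter $L$ and a nonempty closed convex \textit{target set} $\G\subset\D$. Let
\begin{equation*}
    \delta(q)=\min_{\tilde q\in\G}\|q-\tilde q\|.
\end{equation*}
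A finite nonempty \textit{coalition} $\C$ of defenders with positions $p_i$ plays against an attacker with position $a$. We choose the unit of time so that the attacker's maximum speed is $1$. The agents then follow Lipschitz paths in $\D$ such that, for a.e.\ $t$,
\begin{equation*}
    \|\dot a\|\leq1,\qquad \|\dot p_i\|\leq\gamma_i,~~\forall i\in\C.
\end{equation*}
Defender $i$ has capture radius $r_i$. As in \cite{liu}, we assume throughout that
\begin{equation}\label{assume}
    \gamma_i\geq1,\quad r_i>0,~~\forall i\in\C.
\end{equation}

The attacker is \textit{captured}, and stops, once $\|a-p_i\|<r_i$ for some $i$. A joint state $x=(p_i,i\in\C;a)$ is \textit{capture-free} if $\|a-p_i\|\geq r_i$ for all $i\in\C$. The coalition \textit{wins} if there is no time $T$ such that $a(T)\in\G$ and $x(t)$ is capture-free for all $t\in[0,T]$. Our results concern all trajectories on which the defenders obey the prescribed rule, however the attacker's path is generated.

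\section{Defense Coordination by Waypoint Averaging}\label{sec:3}

In this section, we first recall the safe-reachable set and the strategy of \cite{liu}. We then prove the algebraic inequality, use it to keep the averaged waypoint safe-reachable, and deduce the theorem.

\subsection{Safe-Reachable Set and Waypoint Strategy}

\begin{Definition}[Safe-Reachable Set \cite{zhou,liu}]
The \textit{safe-reachable set} (SRS) $\Omega(x)$ is the set of points $q\in\D$ to which the attacker can travel from the joint state $x$ while the state stays capture-free, however the defenders move.
\end{Definition}

The SRS has a well-known description through the \textit{margins}
\begin{equation*}
    m_i(q,x)=\|q-p_i\|-\gamma_i\|q-a\|,~~i\in\C.
\end{equation*}

\begin{Proposition}[Margin Representation]\label{prop:srs}
For every joint state $x$,
\begin{equation}\label{srs}
    \Omega(x)=\{q\in\D\mid m_i(q,x)\geq r_i,~\forall i\in\C\}.
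\end{equation}
\end{Proposition}

\begin{Proof}
See the Appendix.
\end{Proof}

At a capture-free state, $\Omega(x)$ is therefore compact and contains $a$. The objective function of \cite{liu} is
\begin{equation}\label{phi}
    \Phi(x)=\min_{q\in\Omega(x)}\delta(q)^2,
\end{equation}
and we call any minimizer a \textit{waypoint}. Along a trajectory, we abbreviate $\Omega(x(t))$ and $\Phi(x(t))$ to $\Omega(t)$ and $\Phi(t)$.

\begin{Definition}[Waypoint Strategy]
The coalition follows the \textit{waypoint strategy} if, for a.e.\ $t$ before the game ends,
\begin{equation}\label{strategy}
    \dot p_i(t)=\gamma_i\,\n\big(\xi(t)-p_i(t)\big),~~\forall i\in\C,
\end{equation}
where $\xi(t)$ is a waypoint at $x(t)$ that is measurable in $t$.\footnote{Measurability only restricts how ties are broken. If the waypoint is unique, then for a closed set $F$ we have $\xi(t)\in F$ exactly when the minima of $\delta$ over $\Omega(t)\cap F$ and over $\Omega(t)$ agree. Both minima are lower semicontinuous in $t$ (with $\min\emptyset=\infty$), so $\xi$ is measurable.}
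\end{Definition}

This definition includes both modes of \cite[Algorithm 1]{liu}, because every point of $\Omega(x)\cap\G$ is a waypoint when $\Phi(x)=0$.

\subsection{Heading Inequality}

Suppose that a defender has heading $\eta$, while a point $z$ lies in direction $\nu$ from it. The margin at $z$ can then grow at rate at most $\frac{\gamma}{2}\|\eta-\nu\|^2$. The next lemma shows that moving $z$ away from the defender's aim point lowers the margin at a rate that is at least proportional to the same square.

\begin{Lemma}[Heading Inequality]\label{lem:heading}
Let $\gamma\geq1$, let $p,a\in\R^n$, and put $m(q)=\|q-p\|-\gamma\|q-a\|$. Suppose that $z\neq a$ and that $\rho=m(z)$ satisfies $0<\rho\leq m(\xi)$. Set $s=\gamma\|z-a\|$ and
\begin{equation*}
    \nu=\n(z-p),\quad \mu=\n(z-a),\quad \eta=\n(\xi-p).
\end{equation*}
Then
\begin{equation}\label{heading}
    2s\,(\nu-\gamma\mu)^T(\xi-z)\geq\rho^2\|\eta-\nu\|^2.
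\end{equation}
\end{Lemma}

\begin{Proof}
Both $z$ and $\xi$ differ from $p$, since their margins are positive. We compute the distance from $\xi$ to $w=p+\rho\nu$ in two ways. First, $\ell=\|\xi-p\|$ satisfies $\ell\geq\rho+\gamma\|\xi-a\|$, so
\begin{equation*}
    \begin{split}
        \|\xi-w\|^2&=\|\ell\eta-\rho\nu\|^2=(\ell-\rho)^2+\ell\rho\|\eta-\nu\|^2\\
        &\geq\gamma^2\|\xi-a\|^2+\rho^2\|\eta-\nu\|^2.
    \end{split}
\end{equation*}
Second, $z-w=s\nu$ and $\gamma(z-a)=s\mu$. With $u=\xi-z$, this gives
\begin{equation*}
    \begin{split}
        &\|\xi-w\|^2-\gamma^2\|\xi-a\|^2=\|s\nu+u\|^2-\|s\mu+\gamma u\|^2\\
        &\qquad=2s(\nu-\gamma\mu)^Tu-(\gamma^2-1)\|u\|^2.
    \end{split}
\end{equation*}
As $\gamma\geq1$, the two displays yield \eqref{heading}.
\end{Proof}

\subsection{Averaged Waypoint}

Consider a trajectory that is capture-free on $[0,T]$ and obeys the waypoint strategy. Fix $q\in\Omega(T)$, let $K=4L\max_{i\in\C}\gamma_i/r_i^2$, and define the \textit{averaged waypoint}
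\begin{equation}\label{average}
    z(t)=e^{-K(T-t)}q+\int_t^TKe^{-K(\tau-t)}\xi(\tau)\,d\tau.
\end{equation}
The weights in \eqref{average} are nonnegative and have total mass one, so $z(t)\in\D$. Moreover, $z$ is Lipschitz, $z(T)=q$, and
\begin{equation}\label{ode}
    \dot z=K(z-\xi)~~\text{for a.e. }t\in[0,T].
\end{equation}
The curve $z$ serves only in the analysis, and the defenders never compute it.

\begin{Lemma}[Backward Invariance]\label{lem:inv}
The averaged waypoint satisfies $z(t)\in\Omega(t)$ for all $t\in[0,T]$.
\end{Lemma}

\begin{Proof}
Fix a defender and drop its index. The function $\rho(t)=m(z(t),x(t))$ is Lipschitz, and $\rho(T)\geq r$. By \eqref{srs}, we must show that $\rho\geq r$ on $[0,T]$.

Consider a time at which $r/2<\rho<r$. Then $z\neq a$, since otherwise $\rho=\|a-p\|\geq r$. Also $\rho<r\leq m(\xi,x)$. Thus Lemma~\ref{lem:heading} applies, with $0<s=\|z-p\|-\rho\leq L$. At almost every such time, \eqref{strategy}, \eqref{ode} and \eqref{heading} give
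\begin{equation*}
    \begin{split}
        \dot\rho&=\nu^T(\dot z-\gamma\eta)-\gamma\mu^T(\dot z-\dot a)\\
        &\leq\gamma(1-\nu^T\eta)-K(\nu-\gamma\mu)^T(\xi-z)\\
        &\leq\frac12\Big(\gamma-\frac{Kr^2}{4L}\Big)\|\eta-\nu\|^2\leq0.
    \end{split}
\end{equation*}
Now suppose that $\rho(t')<r$, and let $t''\leq T$ be the first later time at which $\rho=r$. On a short interval before $t''$ we have $r/2<\rho<r$. Hence $\rho$ is non-increasing there and cannot reach $r$ at $t''$, a contradiction.
\end{Proof}

\subsection{Defense-Winning Theorem}

We can now prove the main result. Its last assertion is \cite[Theorem 1]{liu}.

\begin{Theorem}[Defense-Winning Strategy]\label{thm:main}
Let $\D$ be compact and convex, let $\G\subset\D$ be nonempty, closed and convex, and assume \eqref{assume}. If the coalition follows the waypoint strategy and the trajectory is capture-free on $[0,T]$, then $\Phi(t)$ is non-decreasing on $[0,T]$. Consequently, if $\Phi(0)>0$, the coalition wins whatever the attacker does.
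\end{Theorem}

\begin{Proof}
In \eqref{average}, let $q$ be a waypoint at time $T$. By Lemma~\ref{lem:inv}, the point $z(t)$ is feasible in \eqref{phi}, so $\delta(\xi(t))\leq\delta(z(t))$. For a.e.\ $t$, equation \eqref{ode} gives
\begin{equation*}
    z(t-h)=(1-Kh)z(t)+Kh\,\xi(t)+o(h)~~\text{as }h\downarrow0.
\end{equation*}
Since $\delta$ is convex and $1$-Lipschitz, it follows that $\delta(z(t-h))\leq\delta(z(t))+o(h)$. The Lipschitz function $\delta(z(\cdot))$ thus has a nonnegative derivative a.e., and
\begin{equation*}
    \Phi(t)\leq\delta(z(t))^2\leq\delta(z(T))^2=\Phi(T),~~\forall t\in[0,T].
\end{equation*}
As $T$ may be replaced by any earlier time, $\Phi$ is non-decreasing. Finally, $a(T)\in\Omega(T)$ implies $\delta(a(T))^2\geq\Phi(T)\geq\Phi(0)$. Hence $a(T)\notin\G$ whenever $\Phi(0)>0$.
\end{Proof}

\begin{Remark}[Sharpness]
If $\Phi(0)=0$, then $\Omega(0)$ contains a point of $\G$, which the attacker can reach against every defense. As observed in \cite{liu}, the condition $\Phi(0)>0$ therefore describes exactly the capture-free states from which the coalition can force a win.
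\end{Remark}

\section{Defense Allocation With Several Attackers}\label{sec:4}

In this section, we derive the payoff bound for multiple attackers from Theorem~\ref{thm:main} by the counting argument of \cite[Theorem 2]{liu}.

Let there be $M$ attackers, none faster than any defender. An attacker is \textit{active} until it is captured or reaches $\G$. It then stops and is counted under exactly one of these two outcomes. Let $N_c(t)$ be the number captured by time $t$, and let the payoff $J$ be the number that ever reach $\G$.

An \textit{assignment} $\Theta$ is a family of coalition-attacker pairs with disjoint coalitions and distinct attackers. A pair is \textit{feasible} if its attacker is active and its value \eqref{phi} is positive. Let $\Gamma(\Theta,x)$ be the number of feasible pairs in $\Theta$, and put
\begin{equation*}
    V(t)=\Gamma(\Theta(t),x(t))+N_c(t),
\end{equation*}
where $\Theta(t)$ is the assignment in force. Each assigned coalition follows the waypoint strategy while its attacker is active. All other defenders move arbitrarily.

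The assignment may change only at allocation times $0=t_0<t_1<\cdots$, of which any bounded interval contains finitely many. At time $t_l$ with $l\geq1$, a candidate is proposed by any method. It may be adopted only if doing so gives
\begin{equation}\label{test}
    V(t_l)\geq V(t_{l-1}).
\end{equation}
If it is not adopted, the previous assignment is kept.

\begin{Theorem}[Performance Guarantee]\label{thm:multi}
Suppose that the assumptions of Section~\ref{sec:2} hold for every coalition-attacker pair. Under the allocation rule above, and for any motion of the attackers, the sequence $V(t_l)$ is non-decreasing, $V$ is non-decreasing between allocation times, and
\begin{equation*}
    J\leq M-\Gamma(\Theta(0),x(0))-N_c(0).
\end{equation*}
\end{Theorem}

\begin{Proof}
By Theorem~\ref{thm:main}, a feasible pair that remains assigned stays feasible until its attacker is captured. Its contribution to $V$ then passes from $\Gamma$ to $N_c$. Thus $V$ cannot decrease while the assignment is kept. In particular, \eqref{test} holds whether or not the candidate is adopted, and $V(t)\geq V(0)$ for all $t$. The attackers counted by $V(t)$ are distinct and have not reached $\G$ by time $t$. Hence at most $M-V(0)$ attackers ever do so.
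\end{Proof}

\begin{Remark}[Relation to the Allocation Algorithm]
For \cite[Algorithm 4]{liu}, we take $\Theta$ to be the assignment stored from one step to the next, so the greedy step only moves defenders that we leave free. We read the acceptance test as the monotonicity constraint given in the text of \cite{liu}, whose strict form is a special case of our rule. The pseudocode there counts new captures by the drop in the number of active attackers, which is the same unless an attacker has entered $\G$ during the step. Finally, the proof in \cite{liu} treats $V$ as constant between allocation times, so the monotonicity it establishes is that of the sequence $V(t_l)$.
\end{Remark}

\section{A Degenerate Example}\label{sec:5}

In this section, we show that the regularity we have avoided can fail inside the winning region. Take $\D=[-3,3]\times[0,3]$, $\G=[1,2]^2$, and one defender with $\gamma=r=1$. Let $p=(-1,0)$ and $a=(0,0)$, which is a capture-free state. The equality case of the triangle inequality gives $\Omega=[0,3]\times\{0\}$, so $\Phi=1$ and Theorem~\ref{thm:main} applies.
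\begin{itemize}
    \item \textit{The waypoint is not unique.} Every point of $[1,2]\times\{0\}$ is a minimizer. Thus \cite[Proposition 3]{liu} does not extend to this state.
    \item \textit{No KKT multipliers exist.} The constraint function used in \cite{liu} is $(\|q\|+1)^2-\|q-p\|^2=2(\|q\|-q_1)$, and its gradient vanishes at every waypoint. The gradient $(0,-2)$ of the objective cannot be canceled by a nonnegative multiple of the outward normal $(0,-1)$ of $\D$.
    \item \textit{The value is discontinuous.} For $p=(-\cos\theta,\sin\theta)$ with small $\theta>0$, the ray from $a$ pointing away from $p$ leaves $\D$ at once. Then $\Omega=\{a\}$ and $\Phi=2$.
\end{itemize}
States at exact capture distance form a null set, but a trajectory can remain among them. Indeed, $a(t)=(t,0)$, $p(t)=(t-1,0)$ and $\xi(t)=(2,0)$ obey the waypoint strategy on $[0,1]$, and the first two failures persist throughout this interval.

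\section{Conclusion}

In this article, we reproved the defense-winning theorem of \cite{liu} for compact convex domains, closed convex targets, positive capture radii, and defenders no slower than the attacker. The averaged waypoint carries each safe-reachable point back to an initially safe-reachable point that is no farther from the target set. Because one curve serves all defenders, their constraints never have to be combined. It would be interesting to know whether a similar average exists for agents with inertia or turning constraints.

\appendix[Proof of Proposition \ref{prop:srs}]

\begin{Proof}
Let $q\in\Omega(x)$, and let defender $i$ run straight to $q$ at full speed and wait there. The attacker arrives at $q$ at some time $\tau\geq\|q-a\|$. Safety at that time requires $\max\{0,\|q-p_i\|-\gamma_i\tau\}\geq r_i$. Since $r_i>0$, this gives $m_i(q,x)\geq r_i$.

Conversely, let $q\in\D$ satisfy $m_i(q,x)\geq r_i$ for all $i\in\C$, and let the attacker run straight to $q$ at unit speed. Its path lies in $\D$ by convexity. For $0\leq t\leq\|q-a(0)\|$ and any motion of defender $i$,
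\begin{equation*}
    \begin{split}
        \|q-p_i(t)\|&\geq\|q-p_i(0)\|-\gamma_it\\
        &\geq r_i+\gamma_i\big(\|q-a(0)\|-t\big)\\
        &\geq r_i+\|q-a(t)\|.
    \end{split}
\end{equation*}
The triangle inequality yields $\|a(t)-p_i(t)\|\geq r_i$, so $q\in\Omega(x)$.
\end{Proof}

\begin{thebibliography}{11}

\bibitem{isaacs}
R.~Isaacs, \emph{Differential Games}. New York: Wiley, 1965.

\bibitem{liu}
J.~Liu, Z.~Ouyang, J.~Yang, H.~Chen, H.~Lu, and W.~Zhang, ``Coordinated defense allocation in reach-avoid scenarios with efficient online optimization,'' arXiv:2304.00234, 2023.

\bibitem{yan2022}
R.~Yan, X.~Duan, Z.~Shi, Y.~Zhong, and F.~Bullo, ``Matching-based capture strategies for 3D heterogeneous multiplayer reach-avoid differential games,'' \emph{Automatica}, vol.~140, p.~110207, 2022.

\bibitem{fu}
H.~Fu and H.~H.-T. Liu, ``Justification of the geometric solution of a target defense game with faster defenders and a convex target area using the HJI equation,'' \emph{Automatica}, vol.~149, p.~110811, 2023.

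\bibitem{huang}
W.~Huang, L.~Liang, N.~Xu, and F.~Deng, ``Value of multiple-pursuer single-evader pursuit-evasion game with terminal cost of evader's position: Relaxation of convexity condition,'' arXiv:2510.27271, 2025.

\bibitem{dorothy}
M.~Dorothy, D.~Maity, D.~Shishika, and A.~Von~Moll, ``One Apollonius circle is enough for many pursuit-evasion games,'' arXiv:2111.09205, 2021.

\bibitem{zhao}
T.~Zhao and Z.~Ji, ``Helly numbers of reach-avoid games,'' arXiv:2612.25999, 2026.

\bibitem{ivanov}
S.~Ivanov and E.~Koshkin, ``Discrete-time optimal pursuit in reach-avoid games,'' arXiv:2612.07371, 2026.

\bibitem{krasovskii}
N.~N. Krasovskii and A.~I. Subbotin, \emph{Game-Theoretical Control Problems}. New York: Springer, 1988.

\bibitem{blanchini}
F.~Blanchini, ``Set invariance in control,'' \emph{Automatica}, vol.~35, no.~11, pp.~1747--1767, 1999.

\bibitem{zhou}
Z.~Zhou, W.~Zhang, J.~Ding, H.~Huang, D.~M. Stipanovi{\'c}, and C.~J. Tomlin, ``Cooperative pursuit with Voronoi partitions,'' \emph{Automatica}, vol.~72, pp.~64--72, 2016.

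\end{thebibliography}

\end{document}
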